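\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On practical exponential stabilization of nonholonomic systems with bounded drift:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control-affine systems with a bounded time-varying drift are studied under a rank condition on the Lie brackets of length at most three.
Grushkovskaya and Zuyev showed that an explicit sampled feedback with non-resonant frequencies, large gain, and small period makes the origin practically exponentially stable, for initial data in a centered ball whose closure lies in the state domain.
A short self-contained proof of this theorem is given.
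The Chen--Fliess expansion and its remainders are replaced by one change of variables and two mean values, after which the decay estimate follows from an affine recursion.
Exponential convergence to zero is also recovered for drifts that vanish to the third order at the origin.
\end{abstract}

\section{Introduction}

This paper deals with the stabilization of underactuated control-affine systems by oscillating feedback laws.
For \emph{driftless} systems, trigonometric controls whose amplitudes are updated once per period were constructed in~\cite{Zu16,GZ18}.
Grushkovskaya and Zuyev~\cite[Theorem~1]{GZ19} showed that the controls of~\cite{GZ18} ensure practical exponential stability in the presence of a \emph{bounded drift}.
Their proof expands the solution over one period into a Chen--Fliess series up to the third order, with fourfold integrals in the remainder.
The unwanted terms of the series are collected in a function $\Omega$, whose expression is omitted in both~\cite{GZ18} and~\cite{GZ19}.
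Later work on driftless systems covers time-varying vector fields with brackets of length two~\cite{GZ23}, as well as brackets of any length~\cite{GZ24,GHZ26}.
In the latter setting, the one-period expansion is a hypothesis to be checked for each family of inputs (see~\cite[Assumption~2]{GHZ26}).
General averaging theorems with iterated brackets are also available~\cite{KJ88,Liu97a,Su18}.
They are formulated for open-loop inputs on fixed time intervals, whereas the amplitudes here are reset in every period.

We prove the theorem of~\cite{GZ19} for the same controls, using no series expansion and no averaging theorem.
The argument is shortened in three places.
First, after rescaling time, the controls depend on the gain, the period, and the sampled state through a single small vector.
Second, we work with the zero-mean primitive of the oscillating field.
The brackets then come from two mean values in which only resonant products survive, and the drift enters only through the chain rule.
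Third, one affine recursion replaces the separate treatment of trajectories inside and outside the target ball.

The plan of iterating a one-period estimate, and the exponent $7/6$ in that estimate, are taken from~\cite{GZ19}.
Removing oscillations by a near-identity change of variables is a classical device~\cite{SVM07}.
In the form of repeated integration by parts, it underlies the Lie bracket approximations of Kurzweil and Jarn\'{\i}k~\cite{KJ88}, Liu~\cite{Liu97a}, and Suttner~\cite{Su18}; for the selection of brackets by resonances, see~\cite{Liu97b}.
Our contribution is a short and complete implementation of these ideas for the sampled system.
The results are stated in Section~2 and proved in Section~3.
Section~4 gives two examples.

\section{Main results}
\subsection{Problem statement}
Let $D\subseteq\mathbb R^n$ be an open set containing the origin. We study the system
\begin{equation}\label{sys}
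\dot x=g(t,x)+\sum_{k=1}^m f_k(x)u_k,\qquad x\in D,\ u\in\mathbb R^m,
\end{equation}
with $f_k\in C^3(D;\mathbb R^n)$.
For solutions to exist, the drift $g$ is understood to be measurable in $t$ and continuous in $x$.

\begin{assumption}[Rank condition]
There are index sets $S_r\subseteq\{1,\dots,m\}^r$, $r=1,2,3$, with $n$ elements in total, for which the matrix
$$
\mathcal F(x)=\Big(\big(f_i(x)\big)_{i\in S_1}\ \ \big([f_{j_1},f_{j_2}](x)\big)_{j\in S_2}\ \ \big([[f_{\ell_1},f_{\ell_2}],f_{\ell_3}](x)\big)_{\ell\in S_3}\Big)
$$
is invertible at every $x\in D$. Here $j=(j_1,j_2)$ and $\ell=(\ell_1,\ell_2,\ell_3)$.
\end{assumption}

\begin{assumption}[Boundedness of the drift]
The function $g$ is bounded on $[0,\infty)\times K$ for every compact $K\subset D$.
\end{assumption}

In~\cite{GZ19}, the bound is imposed on the intervals $[t_0,t_0+\tau]$ uniformly in $t_0\ge0$, which is an equivalent requirement.

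\subsection{Notations and definitions}
\begin{definition}
A \emph{third-order resonance} in a set of positive numbers is a relation $\kappa=\kappa'+\kappa''$ among its elements, where $\kappa'=\kappa''$ is allowed.
\end{definition}
These are exactly the vanishing integer combinations whose coefficients have absolute values adding up to three.
Solutions are understood in the sampling sense of~\cite{Cl97,Zu16}.
\begin{definition}
A \emph{$\pi_\varepsilon$-solution} of~\eqref{sys} with a feedback $h(t,x)$ is a locally absolutely continuous function $x(t)\in D$ that satisfies~\eqref{sys} with $u=h(t,x(\nu\varepsilon))$ for almost all $t\in[\nu\varepsilon,(\nu+1)\varepsilon)$, $\nu=0,1,\dots$
\end{definition}
Uniqueness is not needed, as our estimates apply to every solution.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B_\delta$ for the open ball of radius $\delta$ centered at the origin.
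For vector fields $X,Y$, put $L_XY=\frac{\partial Y}{\partial x}X$ and $[X,Y]=L_XY-L_YX$; any time argument is held fixed in these operations.
The mean value of $\varphi(s)$ is $\av{\varphi}=\int_0^1\varphi(s)\,ds$; for a field $\varphi(s,x)$, it is taken at fixed $x$.

\subsection{Control functions}
Assign an integer $\kappa_j$ to each pair $j\in S_2$ and two integers $\kappa_{1\ell},\kappa_{2\ell}$ to each triple $\ell\in S_3$.
Put $\kappa_{3\ell}=\kappa_{2\ell}+\kappa_{1\ell}$ and $\kappa_{4\ell}=\kappa_{2\ell}-\kappa_{1\ell}$.

\begin{assumption}[Absence of resonances]
All the numbers $\kappa_j$ and $\kappa_{1\ell},\dots,\kappa_{4\ell}$ are positive and pairwise distinct.
The only third-order resonances in the set $\{\kappa_{r\ell}:1\le r\le4,\ \ell\in S_3\}$ are
\begin{equation}\label{res}
\kappa_{3\ell}=\kappa_{1\ell}+\kappa_{2\ell},\qquad \kappa_{2\ell}=\kappa_{1\ell}+\kappa_{4\ell},\qquad \ell\in S_3.
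\end{equation}
\end{assumption}

Let $\omega_j=2\pi\kappa_j$, $p_\ell=2\pi\kappa_{1\ell}$, $q_\ell=2\pi\kappa_{2\ell}$, and let $\delta_{ki}$ denote the Kronecker symbol.
For a vector $b\in\mathbb R^n$ indexed like the columns of $\mathcal F$, define the $1$-periodic functions
\begin{align*}
v_k(s,b)={}&\sum_{i\in S_1}b_i\delta_{ki}
+\sum_{j\in S_2}\sqrt{2\omega_j|b_j|}\,\big(\delta_{kj_1}\operatorname{sign}(b_j)\cos\omega_js+\delta_{kj_2}\sin\omega_js\big)\\
&+\sum_{\ell\in S_3}\sqrt[3]{4(q_\ell^2-p_\ell^2)b_\ell}\,
\big(\delta_{k\ell_1}\cos p_\ell s+\delta_{k\ell_2}\sin q_\ell s\\
&\hspace{13em}+\delta_{k\ell_3}\cos p_\ell s\,\sin q_\ell s\big).
\end{align*}
The feedback with gain $\gamma>0$ and period $\varepsilon>0$ is
\begin{equation}\label{cont}
u_k=h_k^\varepsilon(t,x)=\frac1\varepsilon\,v_k\Big(\frac t\varepsilon,\,\varepsilon a(x)\Big),\qquad a(x)=-\gamma\mathcal F^{-1}(x)x.
\end{equation}
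Its oscillating terms have the amplitudes $2\varepsilon^{-1/2}\sqrt{\pi\kappa_j|a_j|}$ and $2\varepsilon^{-2/3}\sqrt[3]{2\pi^2\kappa_{3\ell}\kappa_{4\ell}a_\ell}$, so~\eqref{cont} coincides with the feedback (3)--(5) of~\cite{GZ19}.

\subsection{Stabilization of system~\eqref{sys}}
\begin{theorem}\label{thm}
Let Assumptions~1--3 hold, and let $\|\mathcal F^{-1}(x)\|\le\alpha$ in $D$.
For any $\delta,\rho>0$ with $\overline{B_\delta}\subset D$, there are $\bar\gamma,\bar\theta>0$ with the following property.
If $\gamma\ge\bar\gamma$ and $0<\varepsilon\le\bar\theta/\gamma$, then the $\pi_\varepsilon$-solutions of~\eqref{sys},~\eqref{cont} with $x(0)=x^0\in\overline{B_\delta}$ exist on $[0,\infty)$ and satisfy
\begin{equation}\label{main}
\|x(t)\|\le\|x^0\|e^{-\gamma t}+\frac\rho2\quad\text{for all }t\ge0.
\end{equation}
In particular, $\|x(t)\|\le\rho$ for all $t\ge t_1=\gamma^{-1}\ln(1+2\delta/\rho)$.
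\end{theorem}

This gives Theorem~1 of~\cite{GZ19} with $\lambda=\gamma$ and $\bar\varepsilon=\bar\theta/\gamma$.
The inclusion $\overline{B_\delta}\subset D$ is imposed there at the start of the proof rather than in the statement; Section~4.2 shows that it cannot be dropped.
Our proof, in Section~3.1, yields a number $\bar\theta$ that does not depend on the drift.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, let $\|g(t,x)\|\le M_g\|x\|^3$ for all $t\ge0$ and $x\in B_{\delta_0}$, with some $M_g,\delta_0>0$.
For any $\delta>0$ with $\overline{B_\delta}\subset D$, there are $\gamma,\bar\varepsilon>0$ such that, for $\varepsilon\in(0,\bar\varepsilon]$, the $\pi_\varepsilon$-solutions of~\eqref{sys},~\eqref{cont} starting in $\overline{B_\delta}$ satisfy
$$
\|x(t)\|=O(e^{-\gamma t/6})\quad\text{as }t\to\infty.
$$
\end{corollary}

This is Corollary~1 of~\cite{GZ19} without the Lipschitz condition on $g$.
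Assumption~2, which is used there through Theorem~1, is listed here explicitly.
Section~3.2 contains the proof.

\section{Proofs of the main results}
\subsection{Proof of Theorem~\ref{thm}}
We first estimate the displacement over one period, rescaled to unit length.

\begin{lemma}\label{lem}
Let Assumption~3 hold, and let $K\subset D$ be a closed ball. There are $c,\beta>0$ with the following property.
If $\|b\|\le\beta$ and $d$ is a measurable function with $\|d(s)\|\le\sigma$, then every solution of
\begin{equation}\label{z}
z'=d(s)+\sum_{k=1}^m v_k(s,b)f_k(z)
\end{equation}
satisfies
\begin{equation}\label{speed}
\|z'\|\le c\|b\|^{1/3}+\sigma
\end{equation}
almost everywhere while it stays in $K$. If it stays in $K$ for all $s\in[0,1]$, then
\begin{equation}\label{step}
\|z(1)-z(0)-\mathcal F(z(0))b\|\le c\|b\|^{7/6}+2\sigma.
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Put $\eta=\|b\|^{1/3}$ and assume $\eta\le1$.
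The constants in $O(\cdot)$ depend only on $K$, the fields $f_k$, the index sets, and the frequencies.
Since $v_k=O(\eta)$, estimate~\eqref{speed} holds. Write
$$
\mathcal F(x)b=A_1(x)+A_2(x)+A_3(x),\qquad \sum_{k=1}^m v_k(s,b)f_k(x)=A_1(x)+V(s,x),
$$
where $A_r$ is the contribution of the columns indexed by $S_r$.
The field $V$ is a trigonometric polynomial in $s$ with zero mean.
Let $W$ be its periodic primitive with zero mean: $\partial_sW=V$, $\av W=0$.

\smallskip
\emph{Step 1: two mean values.} We show that, on $K$,
\begin{equation}\label{means}
\av{L_VW}=-A_2,\qquad \av{L_WL_VW}=-A_3+O(\eta^{7/2}).
\end{equation}
A pair $j$ contributes to $V$ two terms of frequency $\omega_j$ and amplitude $O(\eta^{3/2})$.
A triple $\ell$ contributes three terms of amplitude $O(\eta)$.
Their time factors in $W$ are, with $p=p_\ell$ and $q=q_\ell$,
$$
w_1=\frac{\sin ps}{p},\qquad w_2=-\frac{\cos qs}{q},\qquad
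w_3=-\frac{\cos(q+p)s}{2(q+p)}-\frac{\cos(q-p)s}{2(q-p)},
$$
and their time factors in $V$ are $w_1',w_2',w_3'$.

Harmonics of different frequencies are orthogonal, and $\av{ww'}=0$ for periodic $w$.
As the frequencies are distinct, only products of the two different terms of one pair survive in $\av{L_VW}$. They give
$$
2b_j\big(-\av{\cos^2\omega_js}L_{f_{j_1}}f_{j_2}+\av{\sin^2\omega_js}L_{f_{j_2}}f_{j_1}\big)=-b_j[f_{j_1},f_{j_2}],
$$
which proves the first formula in~\eqref{means}.

In $L_WL_VW$, any product with a factor from a pair is $O(\eta^{3/2}\eta^2)=O(\eta^{7/2})$.
Consider the remaining products.
A product of three harmonics has zero mean unless one frequency is the sum of the other two.
By~\eqref{res}, this forces the factors to be the three terms of one triple $\ell$, in some order.
Denote $F_{123}=L_{f_{\ell_1}}L_{f_{\ell_2}}f_{\ell_3}$, and similarly for the other permutations of $1,2,3$.
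The middle factor comes from $V$, so the triple contributes
\begin{equation}\label{six}
4(q^2-p^2)b_\ell\big(\mu_1(F_{213}+F_{312})+\mu_2(F_{123}+F_{321})+\mu_3(F_{132}+F_{231})\big),
\end{equation}
where $\mu_1=\av{w_1'w_2w_3}$, $\mu_2=\av{w_1w_2'w_3}$, $\mu_3=\av{w_1w_2w_3'}$. We have
\begin{align*}
\mu_3&=-\frac{\av{\sin2ps\,\sin2qs}}{4pq}=0,\\
\mu_2&=\frac{\av{(\cos(q-p)s-\cos(q+p)s)\,w_3}}{2p}
=\frac1{8p}\Big(\frac1{q+p}-\frac1{q-p}\Big)=\frac{-1}{4(q^2-p^2)}.
\end{align*}
Moreover, $\mu_1+\mu_2+\mu_3=\av{(w_1w_2w_3)'}=0$, so $\mu_1=-\mu_2$. Hence~\eqref{six} equals
$$
-b_\ell(F_{123}-F_{213}-F_{312}+F_{321})=-b_\ell[[f_{\ell_1},f_{\ell_2}],f_{\ell_3}],
$$
whether or not $\ell_1,\ell_2,\ell_3$ are distinct. This proves~\eqref{means}.

\smallskip
\emph{Step 2: a change of variables.} Let
$$
Z(s,x)=\int_0^s\big(L_VW(\tau,x)+A_2(x)\big)\,d\tau .
$$
By~\eqref{means}, $Z$ vanishes at $s=0$ and $s=1$. Integrating by parts in $s$ and using $\av W=0$, we get
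\begin{equation}\label{third}
\av{L_VZ}=-\av{L_W(L_VW+A_2)}=A_3+O(\eta^{7/2}).
\end{equation}
Put $y(s)=z(s)-W(s,z(s))+Z(s,z(s))$.
Since $z'=d+A_1+V$, the terms $V$ and $L_VW$ cancel in the chain rule, and
\begin{equation}\label{key}
y'=d+(A_1+A_2+L_VZ)+\frac{\partial(Z-W)}{\partial x}\,(d+A_1),
\end{equation}
with all fields evaluated at $(s,z(s))$.

Each of $W$, $Z$, $A_1$, $A_2$, $L_VZ$ is a linear combination of the fixed $C^1$ fields $f_i$, $L_{f_k}f_i$, $L_{f_l}L_{f_k}f_i$.
The coefficients do not depend on $x$. They are $O(\eta)$ for $W$, $O(\eta^2)$ for $Z$, and $O(\eta^3)$ for the other three.
The same bounds therefore hold for the values, Jacobians, and Lipschitz constants of these fields on $K$.
Thus the last term in~\eqref{key} is $O(\eta\sigma+\eta^4)$.
By~\eqref{speed}, replacing $z(s)$ with $z(0)$ in the middle term costs $O(\eta^3(\eta+\sigma))$.
Integrating~\eqref{key} and using~\eqref{third}, we obtain
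\begin{equation}\label{dy}
y(1)-y(0)=\mathcal F(z(0))b+\av d+O(\eta^{7/2}+\eta\sigma).
\end{equation}

Finally, let $\Delta=z(1)-z(0)$. By the periodicity of $W$,
$$
y(1)-y(0)=\Delta-W(0,z(1))+W(0,z(0))=\Delta+O(\eta\|\Delta\|).
$$
For small $\eta$, this and~\eqref{dy} give $\|\Delta\|\le2\|y(1)-y(0)\|=O(\eta^3+\sigma)$.
Then $\eta\|\Delta\|=O(\eta^4+\eta\sigma)$, so~\eqref{dy} also holds with $\Delta$ on the left.
Choosing $\beta\le1$ so small that the term $O(\eta\sigma)$ has norm at most $\sigma$, we arrive at~\eqref{step}. \hfill$\square$

\medskip
We now prove the theorem.
Decreasing $\rho$ strengthens~\eqref{main}, so let $\rho\le\delta$.
Take $\delta'>\delta$ with $K=\overline{B_{\delta'}}\subset D$, the constants $c,\beta$ of Lemma~\ref{lem}, and a bound $M>0$ for $\|g\|$ on $[0,\infty)\times K$.
Put $\bar\gamma=16M/\rho$, and choose $\bar\theta\in(0,1)$ so small that $\alpha\delta\bar\theta\le\beta$ and
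\begin{equation}\label{theta}
c(\alpha\delta\bar\theta)^{1/3}+\frac{\bar\theta\rho}{16}<\min\Big\{\delta'-\delta,\frac\rho4\Big\},\qquad
c(\alpha\delta)^{7/6}\bar\theta^{1/6}\le\frac\rho8 .
\end{equation}
Let $\gamma\ge\bar\gamma$ and $\theta=\gamma\varepsilon\le\bar\theta$.

Suppose that a solution is defined up to the time $\nu\varepsilon$ and that $x^\nu=x(\nu\varepsilon)\in\overline{B_\delta}$.
On the next period, $z(s)=x((\nu+s)\varepsilon)$ obeys~\eqref{z} with
$$
b=-\theta\mathcal F^{-1}(x^\nu)x^\nu,\qquad d(s)=\varepsilon g\big((\nu+s)\varepsilon,z(s)\big).
$$
Here $\|b\|\le\alpha\delta\theta$, and $\|d\|\le\varepsilon M\le\theta\rho/16$ while $z\in K$.
By~\eqref{speed} and~\eqref{theta}, the speed of $z$ in $K$ is less than $\min\{\delta'-\delta,\rho/4\}$.
Hence $z$ cannot reach the boundary of $K$ for $s\le1$, and it exists on all of $[0,1]$.
Since $\mathcal F(x^\nu)b=-\theta x^\nu$, estimates~\eqref{step} and~\eqref{theta} yield
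$$
\|x^{\nu+1}\|\le(1-\theta)\|x^\nu\|+\theta\,\frac\rho4\le\delta .
$$
By induction, the solution exists for all $t\ge0$, and $\|x^\nu\|\le(1-\theta)^\nu\|x^0\|+\rho/4$ for all $\nu$.
For $t\in[\nu\varepsilon,(\nu+1)\varepsilon]$, the speed bound now gives
$$
\|x(t)\|\le\|x^{\nu+1}\|+\frac\rho4\le e^{-\gamma(\nu+1)\varepsilon}\|x^0\|+\frac\rho2\le e^{-\gamma t}\|x^0\|+\frac\rho2,
$$
which is~\eqref{main}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
Apply Theorem~\ref{thm} with some $\rho<\min\{\delta,\delta_0\}$, fix $\gamma\ge\max\{\bar\gamma,256M_g\rho^2\}$, and keep the above notation.
Consider a period with $\nu\varepsilon\ge t_1$, and put $r=\|x^\nu\|$ and $R=\max_{[0,1]}\|z\|$, so that $r\le R\le\rho$.
Lemma~\ref{lem} applies with $\|b\|\le\alpha\theta r$ and $\sigma=\varepsilon M_gR^3\le R/2$.
From~\eqref{speed} we have $R\le r+c(\alpha\theta r)^{1/3}+R/2$, and therefore
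\begin{equation}\label{R}
R^3\le32(\rho^2+c^3\alpha\theta)\,r .
\end{equation}
It follows that $2\sigma\le(\theta/4+O(\theta^2))r$, and~\eqref{step} gives
$$
\|x^{\nu+1}\|\le\Big(1-\frac{3\theta}4+O(\theta^{7/6})\Big)r\le\Big(1-\frac\theta2\Big)r
$$
for all sufficiently small $\theta=\gamma\varepsilon$, uniformly in $\nu$ and $x^0$.
Thus $\|x^\nu\|=O(e^{-\gamma\nu\varepsilon/2})$, and~\eqref{R} implies $\|x(t)\|=O(e^{-\gamma t/6})$. \hfill$\square$

\section{Examples}
\subsection{Front-wheel drive car}
The car model treated in~\cite{GZ19} has $D=\mathbb R^4$ and
$$
f_1=(\cos x_3\cos x_4,\ \sin x_3\cos x_4,\ \sin x_4,\ 0)^\top,\qquad f_2=(0,0,0,1)^\top .
$$
With $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, $S_3=\{(1,2,1)\}$, the other columns of $\mathcal F$ are
\begin{align*}
[f_1,f_2]&=(\cos x_3\sin x_4,\ \sin x_3\sin x_4,\ -\cos x_4,\ 0)^\top,\\
[[f_1,f_2],f_1]&=(\sin x_3,\ -\cos x_3,\ 0,\ 0)^\top .
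\end{align*}
The matrix $\mathcal F$ is orthogonal, so $\alpha=1$.
Assumption~3 holds for $\kappa_j=2$ and $(\kappa_{1\ell},\dots,\kappa_{4\ell})=(1,4,5,3)$.
Resonances involving $\kappa_j$, such as $\kappa_j=2\kappa_{1\ell}$, are permitted; they only affect the term $O(\eta^{7/2})$ in~\eqref{means}.
Input errors with $|n_1(t)|\le2$ and $|n_2(t)|\le1$ produce the drift $g=n_1f_1+n_2f_2$, for which $\|g\|\le\sqrt5$.
For $0<\rho\le\delta$, estimate~\eqref{main} then holds with any $\gamma\ge16\sqrt5/\rho$, provided that $\gamma\varepsilon$ is small enough.

\subsection{Initial data near the boundary}
The condition $\overline{B_\delta}\subset D$ cannot be relaxed to $B_\delta\subseteq D$.
Let $D=B_1\subset\mathbb R^3$, $g=0$, $f_1=(1,0,0)^\top$, $f_2=(0,1,x_1)^\top$, $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, and $S_3=\emptyset$.
Fix any $\gamma,\varepsilon>0$, and put $\theta=\gamma\varepsilon$, $\omega=\omega_{(1,2)}$.
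For $x^0=(0,0,r)^\top$ with $r>0$, we have $b=(0,0,-\theta r)^\top$, and on the first period
$$
z_1(s)=-\sqrt{2\theta r/\omega}\,\sin\omega s,\qquad z_3(s)=r-2\theta r\int_0^s\sin^2\omega\tau\,d\tau .
$$
At $r=1$, these formulas give $z_1^2+z_3^2=1+2\theta\omega s^2+O(s^3)>1$ for small $s>0$.
By continuity, the solution leaves $D$ whenever $r<1$ is close enough to~$1$.

\section{Conclusions}
The practical stabilization theorem of~\cite{GZ19} has been reduced to the mean values~\eqref{means}, the identity~\eqref{key}, and a scalar recursion.
The non-resonance condition is used only to compute the mean values.
The constants in the one-period estimate~\eqref{step} do not depend on the gain, the period, or the drift.
For this reason, the same estimate serves both for bounded drifts and for drifts vanishing to the third order at the origin.

\end{document}
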